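\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\congest}{CONGEST\xspace}

\title{\textbf{A Simpler Deterministic \congest Algorithm for MDS on Bounded Arboricity Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Amiri's theorem that a minimum dominating set in an $n$-node graph of arboricity at most $\alpha$ can be $O(\alpha^2)$-approximated in $O(\log n)$ deterministic \congest rounds. The algorithm is a single loop, and its analysis is a double count that gives the better factor $4\alpha+2$. The nodes need to know $n$, but not $\alpha$. A variant with factor $6\alpha+4$ needs no global parameter.
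\end{abstract}

\section{Introduction}
A set of nodes dominates a graph if every node belongs to it or has a neighbor in it. The minimum dominating set (MDS) problem asks for a smallest such set. We consider it in the \congest model: the $n$ nodes of the graph work in synchronous rounds, in each round they may send $O(\log n)$ bits to each neighbor, and in the end each node must know whether it is in the solution.

In general graphs, no constant number of rounds suffices for a constant factor approximation~\cite{KMW}. For graphs of arboricity $\alpha$ and maximum degree $\Delta$, Lenzen and Wattenhofer~\cite{LW} gave a randomized $O(\alpha^2)$-approximation in $O(\log n)$ rounds and a deterministic $O(\alpha\log\Delta)$-approximation in $O(\log\Delta)$ rounds. Amiri~\cite{Amiri} obtained an $O(\alpha^2)$-approximation in $O(\log n)$ rounds deterministically. This is the theorem that we reprove.

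Stronger bounds have since been found. Morgan, Solomon and Wein~\cite{MSW} matched the sequential $O(\alpha)$ factor of Bansal and Umboh~\cite{BU} in $O(\alpha\log n)$ randomized rounds. Dory, Ghaffari and Ilchi~\cite{DGI} gave a deterministic $(2\alpha+1)(1+\epsilon)$-approximation in $O(\epsilon^{-1}\log\Delta)$ rounds for known $\alpha$. Their Section~3 is the simplest earlier proof of Amiri's theorem that we know of, and their method also underlies the dynamic algorithm of Bukov and Solomon~\cite{BS}. For unknown $\alpha$ and known $\Delta$, Alipour and Farokhnejad~\cite{AF} recently gave, for every $\beta>1$, a $10\alpha(\beta+\log_\beta(\Delta+1))$-approximation in $4\lceil\log_\beta(\Delta+1)\rceil$ rounds with one-bit messages.

\subsubsection*{Bottlenecks of the Known Proofs}
The edges of the input graph split into $\alpha$ rooted forests. A node then has few parents, but it may have many children. Amiri computes $O(\alpha)$ such forests with the algorithm of Barenboim and Elkin~\cite{BE} and lets a node be dominated only by itself or by a parent. He solves the resulting set cover instance with the algorithm of Even, Ghaffari and Medina~\cite{EGM}. Most of the work lies in these two subroutines.

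The primal-dual method offers a direct route. Every node raises a weight until it lies in a closed neighborhood whose total weight exceeds a threshold. Call the center of such a neighborhood \emph{full}. The full nodes dominate the graph, but there may be far too many of them, because one heavy parent can make all of its children full. Sun's sequential $(\alpha+1)$-approximation~\cite{Sun} discards superfluous nodes one at a time, in reverse order.

\subsubsection*{Our Contribution and the Algorithm of Dory, Ghaffari and Ilchi}
Dory et al.\ rule out heavy parents by capping the weights at about a $1/(2\alpha+1)$ fraction of the threshold. The full nodes then form only a partial solution, which a second phase completes. The two parts are bounded separately, against separate portions of the total weight, and the cap is tuned to balance the two bounds. If $\alpha$ is unknown, they first run the algorithm of Barenboim and Elkin to find suitable caps.

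We show that the cap is unnecessary, and with it the second phase, the two separate bounds and the knowledge of $\alpha$. A node that stops raising its weight votes for \emph{one} full node in its closed neighborhood, and the nodes that receive a vote form the solution. A node that votes for $u$ is automatically a heaviest node in the closed neighborhood of $u$. So it can pay for the parents of $u$, however heavy they are.

The ingredients are known. The geometrically growing weights, the standard duality bound on their sum, and the split of a neighborhood's weight between parents and children are as in~\cite{DGI}. Voting appears in~\cite{LW} and~\cite{AF}, where it is driven by the number of undominated neighbors and the factor depends on $\Delta$. In particular, Alipour and Farokhnejad already use the distinctness of voters to cope with unknown $\alpha$. Being heaviest in a saturated constraint is the bottleneck condition of max-min fairness~\cite{BG}. Our contribution is to combine weights with votes and to charge the parents to the voter.

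\begin{theorem}\label{thm:main}
Suppose that the nodes know $n$. On every graph of arboricity at most $\alpha$, a $(4\alpha+2)$-approximation of MDS can be computed deterministically in $O(\log n)$ \congest rounds, with one-bit messages and without knowledge of $\alpha$.
\end{theorem}

The constant in $O(\log n)$ is absolute and $4\alpha+2\le 6\alpha^2$, so this gives Amiri's theorem. Knowledge of $n$ is a customary assumption of the model. Proposition~\ref{prop:uniform} removes it, at the price of the factor $6\alpha+4$.

\section{Notation and Tools}
Let $G=(V,E)$ be the input graph and let $M$ be an MDS of $G$. We write $N[u]$ for the set consisting of $u$ and its neighbors. For node weights $x_v$ and $S\subseteq V$, we put $x(S)=\sum_{v\in S}x_v$. Logarithms are binary unless a base is shown.

For an integer $\alpha\ge1$, the graph $G$ has \emph{arboricity} at most $\alpha$ if $E$ is the union of $\alpha$ forests. Root every tree of these forests, and let $C(u)$ be the set of children of $u$ over all the forests. Then every neighbor of a node is one of its children or one of its parents, and every node has at most $\alpha$ parents. This is the only tool we need, and only the analysis uses it.

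\section{Deterministic \congest Algorithm}

\subsection{Weights and Votes in the \congest Model}
Every node $v$ holds a weight $x_v$, initially $1$. A node $u$ is \emph{full} if $x(N[u])>n$, so no node is full at the start. A node is \emph{active} until it has voted. After that its weight stays fixed, but it keeps communicating and may still become full or receive votes.

\subsection{Algorithm and Proof of its Correctness}

\begin{algorithm}[H]
\caption{Approximation of MDS by doubling and voting.}\label{alg:mds}
\DontPrintSemicolon
\For{$\lfloor\log n\rfloor+1$ \textnormal{iterations}}{
Every active node doubles its weight.\;
Every active node $v$ with a full node in $N[v]$ votes for one such node.\;
}
Output the set $D$ of nodes that received a vote.\;
\end{algorithm}

\medskip
Any fixed rule may be used to choose among several full nodes.

\begin{lemma}\label{lem:runtime}
Algorithm~\ref{alg:mds} outputs a dominating set after $3(\lfloor\log n\rfloor+1)$ rounds of one-bit messages.
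\end{lemma}
\begin{proof}
In the three rounds of an iteration, a node tells each neighbor whether it has just doubled, whether it is full, and whether it votes for that neighbor. The bits of the first kind determine the weights of the neighbors. A node that is still active in the last iteration reaches the weight $2^{\lfloor\log n\rfloor+1}>n$, so it is itself full and it votes. Hence every node $v$ votes for a member of $N[v]$.
\end{proof}

\begin{lemma}\label{lem:ratio}
The output of Algorithm~\ref{alg:mds} satisfies $|D|\le(4\alpha+2)|M|$.
\end{lemma}
\begin{proof}
Consider the iteration in which a node $u$ first becomes full. In it, $x(N[u])$ grows from at most $n$ to at most $2n$. Then all active nodes of $N[u]$ vote, so no weight in $N[u]$ changes again. Thus the final weights, which we use from now on, satisfy $x(N[u])\le 2n$ for every node $u$, full or not. As $M$ is dominating,
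\begin{equation}\label{eq:dual}
x(V)\le\sum_{u\in M}x(N[u])\le 2n|M|.
\end{equation}

For each $u\in D$ fix a node $u'$ that voted for $u$. It did so in the iteration in which $u$ became full and the weights in $N[u]$ became final. Up to that point $u'$ had doubled in every iteration, so no node of $N[u]$ is heavier than $u'$. Apart from the children of $u$, the set $N[u]$ contains only $u$ and at most $\alpha$ parents. Therefore
\begin{equation}\label{eq:charge}
n<x(N[u])\le x(C(u))+(\alpha+1)\,x_{u'}.
\end{equation}
Now sum over $u\in D$. Every node lies in at most $\alpha$ of the sets $C(u)$, and the nodes $u'$ are distinct because nobody votes twice. Together with~\eqref{eq:dual}, this gives
\[
n|D|\le\alpha\,x(V)+(\alpha+1)\,x(V)\le(4\alpha+2)\,n|M|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:mds} is deterministic and does not refer to $\alpha$. Lemma~\ref{lem:runtime} gives domination, the number of rounds and the message size. Lemma~\ref{lem:ratio} gives the factor.
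\end{proof}

The same proof lets us trade rounds against the approximation factor.

\begin{corollary}\label{cor:tradeoff}
Suppose that the nodes share a number $\beta>1$ and a bound $K\ge\Delta+1$. On graphs of arboricity at most $\alpha$, they can deterministically compute a $\beta(2\alpha+1)$-approximation of MDS in $3(\lfloor\log_\beta K\rfloor+1)$ rounds of one-bit messages, without knowing $\alpha$.
\end{corollary}
\begin{proof}
We used only that $n\ge|N[u]|$ for all $u$, so $K$ can replace $n$. Multiply by $\beta$ instead of doubling, and run $\lfloor\log_\beta K\rfloor+1$ iterations. Then \eqref{eq:dual} becomes $x(V)\le\beta K|M|$, and summing~\eqref{eq:charge} gives $K|D|\le(2\alpha+1)\,x(V)$.
\end{proof}

With $K=n$ and $\beta=\sqrt{\log n}$ (for $n\ge4$), we get an $O(\alpha\sqrt{\log n})$-approximation in $O(\log n/\log\log n)$ rounds, which implies the sublogarithmic corollary of~\cite{Amiri}. If $\Delta$ is known, the choice $K=\Delta+1$ removes the additive logarithmic term from the factor of~\cite{AF}. If in addition $\beta=1+\epsilon$ with $0<\epsilon<1$, we get the factor of~\cite{DGI} in $O(\epsilon^{-1}\log(\Delta+2))$ rounds for unknown $\alpha$. Dory et al.\ left open whether their factor can be kept for unknown $\alpha$ with a number of rounds independent of $n$~\cite[Remark~4.5]{DGI}. So it can, for unweighted graphs and known $\Delta$.

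\medskip
\noindent\textbf{What if the nodes know no global parameter?}
They can start from local weights, as in~\cite[Remark~4.4]{DGI}. To keep a voter nearly heaviest, we let each node wait for the lighter active nodes within distance two. A similar comparison within distance two, of degrees rather than weights, is used in~\cite{LW}.

\begin{proposition}\label{prop:uniform}
On graphs of arboricity at most $\alpha$, a $(6\alpha+4)$-approximation of MDS can be computed deterministically in $O(\log(\Delta+2))$ \congest rounds, even if the nodes know none of $n$, $\Delta$ and $\alpha$.
\end{proposition}
\begin{proof}
Modify Algorithm~\ref{alg:mds} as follows.
\begin{itemize}
\item Start with $x_v=2^{-\lceil\log d_v\rceil}$, where $d_v=\max_{u\in N[v]}|N[u]|$, and call $u$ full if $x(N[u])>1$.
\item An active node skips the doubling if, at the start of the iteration, some active node within distance two is strictly lighter. The voting step is unchanged.
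\item A node $u$ halts once $N[u]$ contains no active node. Its neighbors remember its weight.
\end{itemize}
Weights are sent as exponents. Two extra rounds per iteration suffice to announce who is active and to relay the least active weight of each closed neighborhood. The lightest active nodes of the graph always double, and all weights are powers of two, so the least active weight at least doubles in every iteration. An active node whose weight exceeds $1$ is full and votes. Hence all nodes vote within $\lceil\log(\Delta+1)\rceil+1$ iterations, and $D$ is dominating.

Every initial weight in $N[u]$ is at most $1/|N[u]|$, so no node is full at the start. Exactly as in Lemma~\ref{lem:ratio}, the weights in $N[u]$ become final in the iteration in which $u$ becomes full, and the final weights satisfy $x(V)\le2|M|$.

Let $u'$ be a node that voted for $u\in D$, and let $w$ be a heaviest node of $N[u]$ at the end. Since $u$ is full, $x_w>1/|N[u]|$, so $w$ has doubled at least once. Its last doubling took place no later than the iteration in which $u$ became full, so $u'$ was still active then. As $u'$ is within distance two of $w$, the waiting rule gives $x_w/2\le x_{u'}$. In place of~\eqref{eq:charge} we obtain $1<x(C(u))+2(\alpha+1)x_{u'}$. Summing over $u\in D$ yields $|D|\le(3\alpha+2)\,x(V)\le(6\alpha+4)|M|$.
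\end{proof}

\section{Conclusion and Further Research Directions}
Doubling and voting suffice for a deterministic $O(\alpha)$-approximation of MDS in logarithmically many rounds. The arboricity enters only through inequality~\eqref{eq:charge} and its sum over the solution.

A constant factor requires $\Omega(\log\Delta/\log\log\Delta)$ rounds already for arboricity~$2$~\cite{DGI}. For known $\Delta$ and any fixed $\delta>0$, Corollary~\ref{cor:tradeoff} matches this number of rounds with the factor $O(\alpha\log^\delta\Delta)$. It would be interesting to know whether voting can be combined with the faster weight updates of~\cite{EGM} to reach the factor $O(\alpha)$ in the same time. The difficulty is that a voter need not be among the heaviest nodes once the weights grow at different rates.

\end{document}
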